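\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Survival-Optimal Control of Singularly Perturbed Multi-population SIS Epidemics over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an SIS epidemic among $n$ nodes that form one mobile community and several subcritical isolated communities. The isolated communities evolve $1/\eps$ times faster than the mobile one. A campaigner controls the contacts of the mobile community, can afford a duty cycle $\theta$, and wants to minimize the probability that the infection dies out before time $T$. We solve this problem on the exponential scale as $n\to\infty$, $\eps\to0$ and $T\to\infty$ at arbitrary relative speeds, when the initial infection level exceeds the level that the budget can sustain. We find explicit extinction exponents for the constant control, the best open-loop control and the best feedback control. They are strictly increasing in this order when $\theta$ lies strictly between an explicit threshold and $1$. For such $\theta$, and for $\eps\ge n^{-1/2}$ and $T\ge1/\eps$, we also determine the best exponent over all measurable open-loop controls to second order. It is $\Delta-\kappa_*\eps^{2/3}+o(\eps^{2/3})$, and a square wave of period $d_*\eps^{1/3}$ attains it. The constants $\Delta$, $\kappa_*$ and $d_*$ are explicit.
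\end{abstract}

\section{Introduction}\label{sec:intro}

A campaigner who wants a piece of content to stay in circulation cannot pay for contacts all the time. In a susceptible-infected-susceptible (SIS) model of the spread, the state with no infected node is absorbing, so a lull in the campaign can end it for good. This paper determines how a limited budget should be spent over a long period to make that outcome as unlikely as possible.

We use the model of Akhil, Altman and Sundaresan \cite{aas}, which has the following features.
\begin{itemize}
\item There are $n$ nodes, divided into a \emph{mobile} community and $K$ \emph{isolated} communities. Infection passes between isolated communities only by way of mobile nodes.
\item The isolated communities evolve $1/\eps$ times faster than the mobile one, and none of them can sustain the infection alone.
\item A control $u(t)\in[0,1]$ multiplies every contact rate of the mobile nodes.
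\end{itemize}
For an expected cost criterion, \cite{aas} shows that it is nearly optimal to wait and then switch the contacts fully on. That result is for $\eps$ of order $1/\log n$ and for controls with a bounded number of discontinuities. The concluding section of \cite{aas} points out that the infection may die during the wait. It suggests a rapidly switched control with the same duty cycle, and leaves open the problem of maximizing the probability of survival. This raises two questions.
\begin{itemize}
\item How small can the extinction probability be made with a given duty cycle, with and without observing the epidemic?
\item If rapid switching is the right strategy, how rapid should it be?
\end{itemize}

We answer both for long horizons. Let $n\to\infty$, $\eps\to0$ and $T\to\infty$, and let $\theta$ be the duty cycle. Suppose that the initial infection level exceeds the level $x_\theta$ that this duty cycle can sustain. Informally, a control has \emph{exponent} $a$ if extinction occurs under it at rate about $e^{-na}$. Our results are as follows.
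\begin{enumerate}
\item The best open-loop exponent is an explicit integral $\Delta(\theta)$, which is positive exactly when $\theta$ exceeds a threshold $\theta_c$. Every square wave with period $\eps\ll\delta\ll1$ attains it. For $\theta_c<\theta<1$, the constant control $u\equiv\theta$ does not.
\item Let $\theta_c<\theta<1$, $\eps\ge n^{-1/2}$ and $T\ge1/\eps$. Then the best open-loop exponent is
\[
\Delta(\theta)-\min_{\delta>0}\Big(\frac{A\eps}{\delta}+B\delta^2\Big)+o(\eps^{2/3}),
\]
with explicit $A,B>0$. The square wave with the minimizing period attains it. This is our main result.
\item Feedback raises the leading-order exponent by exactly $x_\theta\log(1/\theta)$. Threshold policies come arbitrarily close to this value.
\end{enumerate}
The condition on $\eps$ in the second item includes the regime of \cite{aas}. No item restricts the number of discontinuities of the competing controls.

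The main difficulty is to bound the exponent of an \emph{arbitrary} schedule. There is then no formula for the most likely path to extinction, and the control may vary on the fast timescale. We do not look for that path. We follow the level curves of the Laplace transform of the infection level. With a suitable labeling of the levels, the infection term in their evolution is an exact derivative minus a nonnegative remainder. Integrating over the levels leaves only the time average of the control, which gives the first-order bound. The remainder gives the second-order term with its sharp constant.

The mechanism behind the results is simple. An infection that travels from one mobile node to another through an isolated community uses the control twice, within a time of order $\eps$. Concentrating the budget in pulses therefore makes this route more effective. However, each pulse must first reinfect the isolated communities, which costs $A\eps/\delta$. Long pulses make the infection level oscillate, which costs $B\delta^2$. In the numerical example of \cite{aas}, pulses sustain the infection for an exponentially long time once $\theta$ exceeds about $0.21$, while a constant control needs about $0.45$.

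{\it Related works:} For a single community with constant rates, the extinction exponent is the integral of the logarithm of the ratio of birth rate to death rate \cite{andersson,doering}. Periodic rates were studied by Escudero and Rodr\'{\i}guez \cite{escudero}, Assaf, Kamenev and Meerson \cite{assaf}, and Baca\"er \cite{bacaer}, using eikonal approximations. In particular, \cite{assaf} works with a Hamilton--Jacobi equation for the generating function and formally computes a high-frequency correction. Our term $B\delta^2$ is the counterpart of that correction. Pollett \cite{pollett} recently proved, for the logistic chain of any fixed size, that sufficiently small periodic perturbations of the rates cannot lower the extinction rate. Khasin, Dykman and Meerson \cite{khasin} optimized a vaccination schedule so as to hasten extinction, to first order in the dose. The analytical results in these works on time-varying rates are perturbative in the amplitude or the frequency. Our bounds concern large $n$, but they cover all measurable schedules and allow a second timescale.

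Gaitsgory \cite{gaitsgory} showed that rapidly oscillating controls matter in deterministic singularly perturbed problems. Our elimination of the fast variables is an instance of the perturbed test function method \cite{evans,feng}, and it uses a factorization of the fast drift from \cite{aas}. M\"uller \cite{muller} found the scales $\eps^{1/3}$ and $\eps^{2/3}$ in a variational model of microstructure, where a cost per interface competes with the square of a primitive. We show that the survival problem reduces to the same competition.

{\it Organization:} Sections \ref{sec:model} and \ref{sec:main} contain the model and the theorems. Section \ref{sec:fast} eliminates the fast variables. Sections \ref{sec:open} and \ref{sec:feedback} treat open-loop and feedback control, and Section \ref{sec:conclusion} concludes. Two lemmas are proved in the appendices.

\section{Model}\label{sec:model}

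Community $0$ is mobile and communities $1,\ldots,K$ are isolated, with $K\ge1$. Community $k$ has $nm_k$ nodes, where $\sum_km_k=1$ and $n$ runs through values that make these sizes integers. Let $nx(t)$ and $ny_k(t)$ be the numbers of infected nodes in community $0$ and in community $k\ge1$. Write $|y|=\sum_ky_k$ and
\[
F(x,y)=(m_0-x)\Big(\gamma_0x+\sum_{k=1}^K\nu_ky_k\Big).
\]
When the control has the value $u$, the transitions and their rates are
\begin{align*}
x&\to x+1/n: & &nuF(x,y), & x&\to x-1/n: & &n\mu x,\\
y_k&\to y_k+1/n: & &n\eps^{-1}(m_k-y_k)(\gamma_ky_k+\nu_kxu), & y_k&\to y_k-1/n: & &n\eps^{-1}\mu_ky_k.
\end{align*}
The extinction time $\tau$ is the first time at which $x=|y|=0$. We assume the following.
\begin{itemize}
\item[({\bf A1})] All parameters are positive, and $b_k:=\mu_k-m_k\gamma_k>0$ for $k=1,\ldots,K$.
\end{itemize}

Fix $\theta\in(0,1]$. A control is \emph{admissible} if it is non-anticipative, takes values in $[0,1]$, and satisfies
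\begin{equation}\label{eq:budget}
\int_0^Tu(t)\,dt\le\theta T\quad\text{with probability }1.
\end{equation}
It is \emph{open-loop} if it is a deterministic measurable function of time. Controls may depend on $n$, $\eps$ and $T$. The objective is to minimize $\PP(\tau\le T)$.

A control is \emph{$\delta$-slotted} if it is $\{0,1\}$-valued, right-continuous, and nondecreasing on each slot $[j\delta,(j+1)\delta)$. We use two such controls.
\begin{itemize}
\item The \emph{square wave} of period $\delta$ is on during the last $\theta\delta$ time units of each slot.
\item The \emph{threshold policy} with level $a$ is off in each slot until the first moment at which $x\le a$, and is then on until the slot ends. To enforce (\ref{eq:budget}), it is turned off for good if the budget runs out.
\end{itemize}

The drift of $y_k$ is $\eps^{-1}g_k$, where
\[
g_k(x,y,u)=-\mu_ky_k+(m_k-y_k)(\gamma_ky_k+\nu_kxu).
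\]
As in \cite{aas}, we factor $g_k(x,y,1)=-\gamma_k(y_k-y_k^+(x))(y_k+y_k^-(x))$, with
\[
y_k^\pm(x)=\frac{\sqrt{(b_k+\nu_kx)^2+4\gamma_km_k\nu_kx}\mp(b_k+\nu_kx)}{2\gamma_k}.
\]
These functions are smooth on a neighborhood of $[0,m_0]$. On that interval $y_k^-\ge b_k/\gamma_k$, and $y_k^+(0)=0$. Define
\[
R(x)=\sum_k\nu_ky_k^+(x),\qquad \beta(x)=(m_0-x)(\gamma_0x+R(x)),\qquad
\Psi(x)=(m_0-x)\sum_k\frac{\nu_k}{\gamma_k}\log\Big(1+\frac{y_k^+(x)}{y_k^-(x)}\Big).
\]
Thus $n\beta$ is the infection rate of mobile nodes when the control is on and the isolated communities have equilibrated. The quantity $n\eps\Psi$ will turn out to be the number of infections lost while they equilibrate.

The function $R$ is strictly increasing and concave \cite[Prop.~1]{aas}. Hence $\beta''=-2(\gamma_0+R')+(m_0-x)R''<0$ on $[0,m_0]$. Put $\theta_c=\mu/\beta'(0)$. For any $\theta>\theta_c$, let $x_\theta\in(0,m_0)$ be the positive root of $\theta\beta(x)=\mu x$. For $\theta\le\theta_c$, let $x_\theta=0$. Finally, set
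\[
\ell_\theta(x)=\log\frac{\theta\beta(x)}{\mu x},\qquad \Delta(\theta)=\int_0^{x_\theta}\ell_\theta(x)\,dx.
\]
Note that $\Delta'(\theta)=x_\theta/\theta$.

\section{Statements of the Main Results}\label{sec:main}

Throughout, $n\to\infty$, $\eps=\eps_n\to0$ and $T=T_n\to\infty$. Besides ({\bf A1}), all three theorems assume the following.
\begin{itemize}
\item[({\bf A2})] The initial states are deterministic and $\liminf_nx(0)>x_\theta$.
\end{itemize}
We say that a sequence of controls has \emph{exponent at least} $a_n$, or \emph{exponent at most} $a_n$, if for all large $n$
\[
\PP(\tau\le T)\le Te^{-na_n},\qquad\text{respectively}\qquad \PP(\tau\le T)\ge1-\exp(-Te^{-na_n}).
\]
It \emph{has exponent} $a_n+o(r_n)$ if both statements hold with errors of that order. For example, suppose that it has exponent $a+o(1)$ and that $n^{-1}\log T$ converges. If the limit is below $a$, then $\PP(\tau\le T)=Te^{-n(a+o(1))}$. If the limit is above $a$, then $\PP(\tau\le T)\to1$. The ``at most'' assertions below do not use ({\bf A2}).

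\begin{theorem}\label{thm:open}
Every sequence of admissible open-loop controls has exponent at most $\Delta(\theta)+o(1)$. The square wave has exponent $\Delta(\theta)+o(1)$ whenever $\delta\to0$ and $\eps/\delta\to0$. The constant control $u\equiv\theta$ has exponent $\Delta_{\rm const}(\theta)+o(1)$, where
\[
\Delta_{\rm const}(\theta)=\int_0^{m_0}\log_+\frac{\theta(m_0-x)(\gamma_0x+R(\theta x))}{\mu x}\,dx.
\]
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:open-proofs}.\end{IEEEproof}

Theorem \ref{thm:open} does not distinguish among periods between $\eps$ and $1$. The next theorem does. Define
\[
A=\frac1\theta\int_0^{x_\theta}\frac{\Psi(x)}{\beta(x)}\,dx,\qquad
B=\frac{\theta^2(1-\theta)^2}{24}\int_0^{x_\theta}\beta(x)|\beta''(x)|\,dx.
\]
For $\theta_c<\theta<1$, the function $d\mapsto A/d+Bd^2$ on $(0,\infty)$ has the unique minimizer and minimum value
\[
d_*=\Big(\frac{A}{2B}\Big)^{1/3},\qquad\kappa_*=3\Big(\frac{A^2B}{4}\Big)^{1/3}.
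\]

\begin{theorem}\label{thm:second}
Let $\theta_c<\theta<1$, $\eps\ge n^{-1/2}$ and $T\ge1/\eps$. Every sequence of admissible open-loop controls has exponent at most
\begin{equation}\label{eq:second}
\Delta(\theta)-\kappa_*\eps^{2/3}+o(\eps^{2/3}).
\end{equation}
For fixed $d>0$, the square wave of period $d\eps^{1/3}$ has exponent $\Delta(\theta)-(A/d+Bd^2)\eps^{2/3}+o(\eps^{2/3})$. In particular, the period $d_*\eps^{1/3}$ attains (\ref{eq:second}).
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:open-proofs}.\end{IEEEproof}

The last theorem measures the value of observing the epidemic. Let
\[
\Delta_{\rm fb}(\theta)=\int_0^{x_\theta}\ell_1(x)\,dx=\Delta(\theta)+x_\theta\log(1/\theta).
\]

\begin{theorem}\label{thm:feedback}
Every sequence of admissible controls has exponent at most $\Delta_{\rm fb}(\theta)+o(1)$. Suppose that $\theta>\theta_c$, $\delta\to0$ and $\eps/\delta\to0$. Then for each $\kappa>0$ there is a level $a<x_\theta$ whose threshold policy has exponent at least $\Delta_{\rm fb}(\theta)-\kappa$.
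\end{theorem}
\begin{IEEEproof}See Section \ref{sec:feedback}.\end{IEEEproof}

Since $R$ is strictly increasing, $\Delta_{\rm const}(\theta)<\Delta(\theta)<\Delta_{\rm fb}(\theta)$ for $\theta_c<\theta<1$.

\section{Elimination of the Fast Timescale}\label{sec:fast}

\subsection{Preliminaries}

Put $\eta=\eps+n^{-1/2}$. All estimates are for large $n$. The positive constants $c$ and $C$ may change from line to line. They may depend on fixed auxiliary parameters, such as $\rho$ below, but not on $n$, $\eps$, $\delta$, the horizon, the control or the initial state. The \emph{drift} of a process is the integrand whose time integral must be subtracted to obtain a martingale. Define
\[
H(x,p,u)=\mu x(e^p-1)-u\beta(x)(1-e^{-p}).
\]

A \emph{test function} is a continuous function $W(t,z)$, $z\in\mathbb R$, that is $C^1$ outside a discrete set of times and whose derivative $p=\partial_zW$ is bounded and Lipschitz in $(t,z)$. A \emph{corrector} is a function $\Gamma(t,x,y)$, absolutely continuous in $t$, such that $\Gamma$ and $\nabla_y\Gamma$ are Lipschitz in $(x,y)$ and $|\Gamma|+\eps|\partial_t\Gamma|\le C(x+|y|)$. These bounds must be uniform in $n$ and $t$. With $\phi(p)=(1-e^{-p})/p$, set
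\begin{equation}\label{eq:N}
z=x+\eps\phi(p(t,x))\Gamma(t,x,y),\qquad N(t)=e^{-nW(t,z(t))},\qquad F_\Gamma=uF+\nabla_y\Gamma\cdot g+\eps\partial_t\Gamma.
\end{equation}
One may think of $\eps\Gamma$ as credit for the mobile infections that the isolated communities are about to cause. Then $F_\Gamma$ is the infection rate with this credit included.

\begin{lemma}\label{lem:drift}
Under any non-anticipative control, the drift of $N$ is
\[
nN\Big[-\partial_tW+\mu x(e^p-1)-(1-e^{-p})F_\Gamma+O\big(\eta|p|(x+|y|)+1/n\big)\Big],
\]
where $\partial_tW$ and $p$ are evaluated at $(t,z)$. If $p$ is constant, the term $1/n$ can be omitted.
\end{lemma}

\begin{lemma}\label{lem:finish}
There is a constant $L$ such that $\PP(\tau\le2)\ge e^{-nL(x+\eps)}$ from every state $(x,y)$ and under every non-anticipative control.
\end{lemma}

These lemmas are proved in Appendices \ref{app:drift} and \ref{app:finish}. To absorb errors proportional to $|y|$, we will use the following consequence of ({\bf A1}):
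\begin{equation}\label{eq:absorb}
\sum_kg_k(x,y,u)\le-c|y|+Cx.
\end{equation}

\subsection{Arbitrary Controls}

The basic corrector is
\[
\psi(x,y)=(m_0-x)\sum_k\frac{\nu_k}{\gamma_k}\log\Big(1+\frac{y_k}{y_k^-(x)}\Big),\qquad
\psi_k(x,y_k):=\frac{\partial\psi}{\partial y_k}=\frac{(m_0-x)\nu_k}{\gamma_k(y_k+y_k^-(x))}.
\]
Note that $\Psi(x)=\psi(x,y^+(x))$. The factorization of $g_k$ gives $\nabla_y\psi\cdot g(x,y,1)=\beta(x)-F(x,y)$. Since $g$ is affine in $u$,
\begin{equation}\label{eq:Fpsi}
F_\psi=u\beta(x)-(1-u)\chi,\qquad \chi:=-\nabla_y\psi\cdot g(x,y,0)=\sum_k\psi_k\,y_k(b_k+\gamma_ky_k)\ge c\psi\ge0.
\end{equation}
Take $\Gamma=\psi$ and a time-independent $W$. Lemma \ref{lem:drift} shows that, under any control,
\begin{align}
\text{drift of }N&\ge nN\,[H(x,p(x),u)-C\eta]\quad\text{if }p\ge0,\label{eq:lower}\\
\text{drift of }N&\le nN\,[H(x,p(x),u)+C\eta]\quad\text{if }p\le0.\label{eq:upper}
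\end{align}

\subsection{Open-Loop Controls}

For an open-loop control, the loss $(1-u)\chi$ can be replaced by a loss that does not involve $y$. Let $h=\sqrt\eps$, extend $u$ by zero, and define
\[
v(t)=\frac1h\int_0^\infty(1-u(t+t'))e^{-t'/h}\,dt'\in[0,1],\qquad\lambda(t)=h\,u(t)v(t).
\]
Then
\begin{equation}\label{eq:v}
h\dot v=uv-(1-u)(1-v)=u-(1-v).
\end{equation}
A switch from $1$ to $0$, with no other switch nearby, contributes about $\eps$ to the integral of $\lambda$.

\begin{lemma}\label{lem:open}
For each fixed $\rho>0$ there are a corrector $\Gamma_\rho$ with $0\le\Gamma_\rho\le\psi$ and a Lipschitz function $\Psi_\rho\ge(\Psi-C_0\rho)_+$ such that
\[
F_{\Gamma_\rho}\le u\beta(x)-\lambda\Psi_\rho(x).
\]
The constant $C_0$ does not depend on $\rho$.
\end{lemma}
\begin{IEEEproof}
Let $\iota_k(r)=\min\{1,(y_k^+(x)-r)_+/\rho\}$, and put
\[
\Theta(x,y)=\sum_k\int_0^{y_k}\psi_k(x,r)\iota_k(r)\,dr,\qquad\Psi_\rho(x)=\Theta(x,y^+(x)),\qquad\Gamma_\rho=\psi-v(t)\Theta.
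\]
We have $0\le\Theta\le\min\{\psi,\Psi_\rho\}$. The regularity and the bounds on $\Gamma_\rho$ and $\Psi_\rho$ follow from these formulas.

Because $\iota_k$ is nonincreasing and $\psi_k\le(m_0-x)\nu_k/b_k$,
\[
\nabla_y\Theta\cdot g(x,y,1)=(m_0-x)\sum_k\nu_k(y_k^+-y_k)\iota_k(y_k)\ge(\min_kb_k)(\Psi_\rho-\Theta)\ge h(\Psi_\rho-\Theta).
\]
Also $-\nabla_y\Theta\cdot g(x,y,0)\le\chi$ and $\chi\ge h\Theta$. Therefore (\ref{eq:Fpsi}) gives
\[
F_{\Gamma_\rho}\le u\beta-h(1-u)(1-v)\Theta-huv(\Psi_\rho-\Theta)-\eps\dot v\,\Theta.
\]
By (\ref{eq:v}) and $\eps=h^2$, the terms in $\Theta$ cancel.
\end{IEEEproof}

\subsection{Slotted Controls}

\begin{lemma}\label{lem:slot}
Let $u$ be $\delta$-slotted with $\delta\ge\eps$, and let $W$ be a test function with $p\ge0$. There is a process $z$ with $-C\eps\eta\le z-x\le C\eps$ such that $N=e^{-nW(t,z)}$ has, apart from additional downward jumps, drift at most
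\[
nN\Big[-\partial_tW+H(z,p,u)+\frac\eps\delta(1-e^{-p})\Psi(z)+C\eta px+\frac Cn\Big].
\]
\end{lemma}
\begin{IEEEproof}
Put $\bar y_k=y_k^++y_k^-$. For $t'\ge0$, define
\[
\Xi(t',x,y)=(m_0-x)\sum_k\frac{\nu_k}{\gamma_k}\log\Big(1+(1-e^{-\gamma_k\bar y_kt'})\frac{y_k-y_k^+}{\bar y_k}\Big).
\]
The argument of each logarithm is at least $y_k^-/\bar y_k$. Hence $\Xi\ge-\Psi$, and the derivatives of $\Xi$ are bounded uniformly in $t'$. Also $\Xi(0,\cdot)=0$. Differentiation gives
\[
\nabla_y\Xi\cdot g(x,y,1)-\partial_{t'}\Xi=-(m_0-x)\sum_k\nu_k(y_k-y_k^+)=\beta-F.
\]
In a slot that ends at time $t_1$, define $z$ by (\ref{eq:N}) with
\[
\Gamma=u(t)\Big[\Xi\Big(\frac{t_1-t}\eps,x,y\Big)+\Psi(x)\Big]+\frac{t_1-t}\delta\Psi(x)-C_1\eta|y|.
\]
When $u$ switches on, $\Gamma$ can only increase. The sum of the first two terms tends to a value at most $\Psi$ at the end of a slot, and is at least $\Psi$ at the start of the next. So switches and slot boundaries can only make $N$ jump down. A switch triggered by a transition is regarded as occurring just after that transition.

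Between these times $\Gamma$ is a corrector, and
\[
F_\Gamma=u\beta(x)-(\eps/\delta)\Psi(x)-C_1\eta\sum_kg_k.
\]
Apply Lemma \ref{lem:drift}, and replace $x$ by $z$ in the main terms at a cost $O(\eps p(x+|y|))$. The constants in these errors do not depend on $C_1$ as long as $C_1\eta\le1$. By (\ref{eq:absorb}), a large $C_1$ absorbs the errors proportional to $|y|$.
\end{IEEEproof}

\section{Optimal Open-Loop Control}\label{sec:open}

\subsection{Preliminaries}

Both halves of the argument use the same coordinates. Let $\vartheta>\theta_c$. Constants will be uniform for $\vartheta$ in compact subsets of $(\theta_c,\infty)$. For $\xi\in[0,x_\vartheta]$, define
\[
\alpha(\xi)=\beta(\xi)-\xi\beta'(\xi),\qquad D(x,\xi)=\alpha(\xi)+\beta'(\xi)x-\beta(x),\qquad\sigma(\xi)=\int_\xi^{x_\vartheta}\frac\alpha\beta.
\]
Here $D$ is the gap between $\beta$ and its tangent at $\xi$. Since $\beta''<0$, we have $D(x,\xi)\ge c(x-\xi)^2$, and $\alpha(\xi)/\xi^2$ is smooth and positive. Since $\alpha/\beta=-\xi\ell_\vartheta'$, integration by parts gives $\sigma(0)=\Delta(\vartheta)$. In this section, $\alpha$, $\beta$, $\Psi$ and their derivatives are evaluated at $\xi$ when no argument is shown.

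A \emph{profile} is a function $w(t,\xi)$ with $w(t,x_\vartheta)=0$ and $\partial_\xi w<0$ for $\xi>0$. With a profile we associate
\[
s=e^{-w},\qquad q=1-s,\qquad X=\sigma'(\xi)/\partial_\xi w.
\]
The definition of $X$ yields the key identity
\begin{equation}\label{eq:identity}
\partial_\xi(\beta s)=\frac sX(\alpha+\beta'X)=\frac sX\beta(X)+\frac sXD(X,\xi).
\end{equation}
The \emph{steady profile} is $w=\ell_\vartheta(\xi)$. It has $X=\xi$ and $\beta s=\mu\xi/\vartheta$.

\subsection{A Bound for Every Schedule}

Consider an open-loop control on a window $[0,T_0+2]$, with any initial state. Write $\av{\cdot}$ for the time average over $[0,T_0]$. Suppose that extinction in the window is unlikely, in the sense that
\begin{equation}\label{eq:hyp}
\PP(\tau\le T_0+2)<e^{-n(\Delta(\vartheta)+L\eps)}.
\end{equation}

\begin{prop}\label{prop:first}
If (\ref{eq:hyp}) holds, then $\av u\ge\vartheta-C\eta-C/T_0$.
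\end{prop}
\begin{IEEEproof}
Fix $\rho>0$ and let $\Gamma=\Gamma_\rho+C_1\eta|y|$. For $0\le w\le L$, define
\[
G(t,w)=-\frac1n\log\EE\exp\big(-n[wx(t)+\eps(1-e^{-w})\Gamma]\big).
\]
Let $\EE^w$ denote expectation under the law tilted by this exponential. Since $0\le\Gamma\le C|y|$, the function $G(t,\cdot)$ is concave, $G(t,0)=0$, and
\begin{equation}\label{eq:Gw}
0\le\partial_wG-\EE^wx\le C\eps\,\EE^w|y|.
\end{equation}
Lemma \ref{lem:finish} gives $\PP(\tau\le t+2)\ge e^{-n(G(t,L)+L\eps)}$. Hence (\ref{eq:hyp}) implies that $G(t,L)>\sigma(0)$ for all $t\le T_0$. We may therefore define a profile by
\[
G(t,w(t,\xi))=\sigma(\xi).
\]
For this profile, $X=\partial_wG$ and $\partial_tw=-\partial_tG/X$. By concavity, $X$ is nondecreasing in $\xi$, and
\begin{equation}\label{eq:Xbounds}
(\sigma(0)-\sigma(\xi))/L\le X\le C,\qquad q\ge c\,\sigma(\xi).
\end{equation}

Lemma \ref{lem:drift} with $W=wz$ gives, for almost every $t$,
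\[
\partial_tG=\EE^w\big[qF_\Gamma-\mu x(e^w-1)+O(\eta q(x+|y|))\big].
\]
In particular, $|\partial_tG|\le C$. Bound $F_\Gamma$ using Lemma \ref{lem:open} and (\ref{eq:absorb}). Write $\beta(x)=\alpha+\beta'x-D(x,\xi)$, and use (\ref{eq:Gw}) to replace $\EE^wx$ by $X$. As before, a large $C_1$ absorbs the errors proportional to $|y|$. At $w=w(t,\xi)$ we obtain
\[
\partial_tG\le q\Big\{u(\alpha+\beta'X)-\EE^w[uD(x,\xi)+\lambda\Psi_\rho(x)]+C_2\eta X\Big\}-\mu(e^w-1)X.
\]
Now $\partial_t\log q=-s\,\partial_tG/(qX)$. By (\ref{eq:identity}), the \emph{defect}
\begin{equation}\label{eq:defect}
\Lambda(t,\xi):=\partial_t\log q-\mu+u\,\partial_\xi(\beta s)+C_2\eta
\end{equation}
therefore satisfies
\begin{equation}\label{eq:defect-lower}
\Lambda\ge\frac sX\,\EE^w[uD(x,\xi)+\lambda\Psi_\rho(x)]\ge0.
\end{equation}

Integrate (\ref{eq:defect}) over $\xi$ and average over $t$. Whatever the profile, $\int_0^{x_\vartheta}\partial_\xi(\beta s)\,d\xi=\beta(x_\vartheta)=\mu x_\vartheta/\vartheta$. By (\ref{eq:Xbounds}), $\int_0^{x_\vartheta}|\log q|\,d\xi\le C$. Thus
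\begin{equation}\label{eq:master}
0\le\Big\langle\int_0^{x_\vartheta}\Lambda\,d\xi\Big\rangle\le\mu x_\vartheta\Big(\frac{\av u}\vartheta-1\Big)+C\eta+\frac C{T_0}.
\end{equation}
The proposition follows.
\end{IEEEproof}

\subsection{The Second-Order Bound}

We now extract more from the defect. Define the \emph{pulse frequency} of a measurable control by
\[
\omega=\av{uv}/h+2/T_0.
\]
For a square wave with $\theta<1$ and $h\ll\delta\ll T_0$, each switch to $0$ contributes $(1+o(1))h$ to $\int uv\,dt$. In that case $\omega=(1+o(1))/\delta$.

\begin{prop}\label{prop:second}
Let $\theta_c<\theta<1$, $\eps\ge n^{-1/2}$, $T_0\ge1/(2\eps)$ and $\av u\le\theta+O(\eps)$. Fix $\kappa>0$ and define $\vartheta$ by $\Delta(\vartheta)=\Delta(\theta)-\kappa\eps^{2/3}$. Along any sequence for which (\ref{eq:hyp}) holds,
\[
A\eps\omega+B/\omega^2\le(\kappa+o(1))\eps^{2/3}.
\]
\end{prop}
\begin{IEEEproof}
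Keep the notation of the previous proof, with $\rho$ small and fixed. Here $\eta\le2\eps$. Since $\Delta'(\theta)=x_\theta/\theta$, inequality (\ref{eq:master}) gives
\begin{equation}\label{eq:small}
\av u\to\theta,\qquad\Big\langle\int_0^{x_\vartheta}\Lambda\,d\xi\Big\rangle\le\mu\kappa\eps^{2/3}+O(\eps).
\end{equation}

(a) \emph{The profile is nearly steady at most times when the control is on.} On $[\rho,x_\vartheta]$, both $X$ and $s$ are bounded above and away from zero. Let $E(t)=\int_\rho^{x_\vartheta}(X-\xi)^2d\xi$. By (\ref{eq:Gw}), (\ref{eq:defect-lower}), (\ref{eq:small}) and Jensen's inequality, $\av{uE}\le C\eps^{2/3}$. Call $t$ \emph{good} if $E(t)\le\eps^{1/6}$, and \emph{bad} otherwise. Since $\lambda\le hu$,
\begin{equation}\label{eq:bad}
\av{u\one_{\rm bad}}\le C\eps^{1/2},\qquad\av{\lambda\one_{\rm bad}}\le C\eps.
\end{equation}
Let $J=[2\rho,x_\theta-\rho]$. Recall that $X$ is monotone in $\xi$ and that $w=\int_\xi^{x_\vartheta}\alpha/(\beta X)$. Hence, uniformly over good $t$ and $\xi\in J$,
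\begin{equation}\label{eq:conv}
X\to\xi,\qquad w\to\ell_\theta,\qquad\frac sX\to\frac\mu{\theta\beta},\qquad\partial_\xi(\beta s)\to\frac\mu\theta.
\end{equation}

(b) \emph{A scalar that follows the control.} Choose a smooth $\zeta$ with $0\le\zeta\le1$, supported in $J$ and equal to $1$ on $[3\rho,x_\theta-2\rho]$. Put
\[
I_\rho=\int\zeta\beta|\beta''|\,d\xi,\qquad Z(t)=\frac1{I_\rho}\int\zeta|\beta''|\,\frac\xi X\,(X-\xi)\,d\xi.
\]
Let $f=\zeta|\beta''|\xi^2\beta/(\alpha I_\rho)$. Since $1/X=-(\beta/\alpha)\partial_\xi w$, the function $Z$ equals a constant minus $\int f'w\,d\xi$. Thus $\dot Z=-\int f'\partial_tw\,d\xi$, and $|\dot Z|\le C$.

We have $\partial_tw=(e^w-1)\partial_t\log q$. At good times, (\ref{eq:defect}) and (\ref{eq:conv}) therefore give
\[
\dot Z=\mu\Big(1-\frac u\theta\Big)\int f\,(e^{\ell_\theta})'\,d\xi+o(1)+O\Big(\int\Lambda\,d\xi\Big).
\]
Since $(e^{\ell_\theta})'=-\theta\alpha/(\mu\xi^2)$, the first term equals $u-\theta$. By (\ref{eq:small}) and (\ref{eq:bad}),
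\begin{equation}\label{eq:track}
\av{u\,|\dot Z-(u-\theta)|}\to0.
\end{equation}

(c) \emph{The defect controls both $\omega$ and $Z$.} The function $\Psi_\rho$ is Lipschitz and $\lambda\le hu$. Young's inequality then gives
\[
\lambda|\Psi_\rho(x)-\Psi_\rho(\xi)|\le\rho uD(x,\xi)+Ch\lambda.
\]
Together with $\Psi_\rho\ge(\Psi-C_0\rho)_+$, this yields
\[
uD(x,\xi)+\lambda\Psi_\rho(x)\ge(1-\rho)uD(x,\xi)+\lambda(\Psi(\xi)-2C_0\rho)_+.
\]
By convexity and (\ref{eq:Gw}), $\EE^wD(x,\xi)\ge D(X,\xi)-C\eps$. At good times, $D(X,\xi)=(\frac12+o(1))|\beta''|(X-\xi)^2$ on $J$, and the Cauchy--Schwarz inequality gives
\[
I_\rho Z^2\le(1+o(1))\int_J\frac{|\beta''|}\beta(X-\xi)^2\,d\xi.
\]
Insert these bounds in (\ref{eq:defect-lower}), and integrate over $J$ and over good times. Note that $\av\lambda=\eps\omega-O(\eps^2)$. By (\ref{eq:small})--(\ref{eq:conv}),
\begin{equation}\label{eq:two-terms}
(1-2\rho)\Big[A_\rho\eps\omega+\frac{I_\rho}{2\theta}\av{uZ^2\one_{\rm good}}\Big]\le\kappa\eps^{2/3}+O(\eps),\qquad
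A_\rho:=\int_J\frac{(\Psi-2C_0\rho)_+}{\theta\beta}\,d\xi.
\end{equation}
For small $\rho$ we have $A_\rho>0$. Hence $\omega=O(\eps^{-1/3})$ and $h\omega\to0$.

(d) \emph{A low pulse frequency forces $Z$ to be large.} By (\ref{eq:v}), $\dot v\le uv/h$. As $v\in[0,1]$, it follows that
\[
\av{|\dot v|}\le2\av{uv}/h+1/T_0\le2\omega-2/T_0.
\]
Using (\ref{eq:v}) again, $\av{|u-(1-v)|}\le2h\omega$, and so $\av{u(1-u)}\le\av{uv}+2h\omega\le3h\omega$. Combining these with (\ref{eq:track}) and $|\dot Z|\le C$ gives
\begin{equation}\label{eq:slope}
\av{|(1-v)\dot Z-(1-\theta)u|}\to0.
\end{equation}
For $a>0$, the function $\dot Z\one\{|Z|<a\}$ is almost everywhere the derivative of $Z$ truncated to $[-a,a]$. Integration by parts therefore gives
\[
\av{(1-v)\dot Z\one\{|Z|<a\}}\le a\big(2/T_0+\av{|\dot v|}\big)\le2a\omega.
\]
By (\ref{eq:small}), (\ref{eq:bad}) and (\ref{eq:slope}), uniformly in $a$,
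\[
\av{u\one_{\rm good}\one\{|Z|\ge a\}}\ge\Big(\theta-o(1)-\frac{2a\omega}{1-\theta}\Big)_+.
\]
Multiply by $2a$ and integrate over $a>0$. The result is
\[
\av{uZ^2\one_{\rm good}}\ge(1-o(1))\frac{\theta^3(1-\theta)^2}{12\,\omega^2}.
\]
Substitute this in (\ref{eq:two-terms}). As $\rho\to0$, we have $A_\rho\to A$ and $I_\rho\theta^2(1-\theta)^2/24\to B$. Since $\omega$ does not depend on $\rho$, the proposition follows.
\end{IEEEproof}

\subsection{The Square Wave}

For the opposite bound we construct a periodic profile and turn it into a test function.

\begin{prop}\label{prop:square}
Let $\theta_c<\theta\le1$, $\delta\to0$ and $\eps/\delta\to0$, and assume ({\bf A2}). The square wave has exponent at least
\[
\Delta(\theta)-A\eps/\delta-B\delta^2-o(\delta^2+\eps/\delta)-O(\eta).
\]
\end{prop}
\begin{IEEEproof}
In this proof $\av\cdot$ is the average over a period, and $r=\delta^2+\eps/\delta+\eta$. Fix $\rho>0$ and a large constant $C_3$. Define $\vartheta$ by
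\begin{equation}\label{eq:vartheta}
\Delta(\vartheta)=\Delta(\theta)-A\eps/\delta-B\delta^2-\rho r-C_3\eta.
\end{equation}
Then $\theta-\vartheta=O(r)$.

(a) \emph{The profile.} Let $Z$ be the periodic function with $\dot Z=u-\theta$ and $\av{u(1-e^{-\mu Z/\theta})}=0$. During a pulse, $Z$ rises linearly by $\theta(1-\theta)\delta$. Also $Z=O(\delta)$ and $\av{uZ}=O(\delta^2)$. Hence
\[
\av{uZ^2}=\theta^3(1-\theta)^2\delta^2/12+O(\delta^4).
\]
Let $Z_1=O(\delta^2)$ be the periodic function with $\dot Z_1=u(1-e^{-\mu Z/\theta})$ and $\av{uZ_1}=0$. Put
\[
\Pi(\xi)=\beta-\frac{\mu\xi}\vartheta,\qquad
S(t,\xi)=\frac\mu\theta\Big[\frac12u\beta|\beta''|Z^2+\frac\eps\delta\frac\Psi\beta\Big],\qquad
\bar S=\frac1{x_\vartheta}\int_0^{x_\vartheta}\av S\,d\xi.
\]
By the definitions of $A$ and $B$, we have $\bar S=(\mu/x_\theta)(A\eps/\delta+B\delta^2)+o(r)$.

Define $f_0$ by $\theta\Pi f_0=\int_0^\xi(\bar S-\av S)$. The right-hand side vanishes at $0$ and $x_\vartheta$. These are the only zeros of $\Pi$, and both are simple. So $f_0$ is smooth on $[0,x_\vartheta]$, and it is $O(r)$ together with its derivatives. Now let
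\[
Q=u\mu\Big(\frac1\vartheta-\frac1\theta\Big)-u(\Pi f_0)'+uZ_1(\Pi\Pi')'-S,\qquad
f=f_0-\Pi'Z_1-\int_0^t(Q-\av Q)\,dt'.
\]
The last integral is periodic, and it is $O(\delta r)$ together with its $\xi$-derivatives. By (\ref{eq:vartheta}),
\begin{equation}\label{eq:Q}
\av Q=\mu(\theta/\vartheta-1)-\bar S=(\mu/x_\theta)(\rho r+C_3\eta)+o(r).
\end{equation}
Define the profile by
\[
q=(1-s_*)\exp(-\mu Z/\theta+f),\qquad s_*(\xi)=e^{-\ell_\vartheta(\xi)}.
\]

(b) \emph{Its differential inequality.} Since $\beta s=\beta-\Pi e^{-\mu Z/\theta+f}$, we have, uniformly in $(t,\xi)$,
\begin{align*}
\partial_t\log q-\mu+u\,\partial_\xi(\beta s)
&=u\mu\Big(\frac1\vartheta-\frac1\theta\Big)+\partial_tf+u\Pi'(1-e^{-\mu Z/\theta})-u\,\partial_\xi(\Pi f)+o(r)\\
&=S+\av Q+o(r).
\end{align*}
The functions $s_*$ and $s_*'=\mu\alpha/(\vartheta\beta^2)$ are smooth and positive on $[0,x_\vartheta]$. Therefore
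\[
X=\xi\,\frac s{s_*}\,\frac{s_*'}{\partial_\xi s}=\xi\Big(1+\frac{\mu Z}{\theta s_*}+O(r)\Big)=\xi+\beta Z+O(r\xi),\qquad\partial_\xi X=1+o(1).
\]
It follows that $(s/X)[uD(X,\xi)+(\eps/\delta)\Psi(X)]=S+o(r)$. Subtract this from the previous expansion, and use (\ref{eq:identity}) and (\ref{eq:Q}). We obtain
\begin{equation}\label{eq:strict}
\partial_t\log q-\mu+\frac sX\Big[u\beta(X)-\frac\eps\delta\Psi(X)\Big]\ge\frac\mu{x_\theta}C_3\eta.
\end{equation}

(c) \emph{The test function.} Define
\[
W(t,X(t,\xi))=wX+\sigma(0)-\sigma(\xi).
\]
Differentiating in $\xi$ and in $t$ gives $p=w$ and $\partial_tW=X\partial_tw$. At $\xi=0$ we have $X=W=0$. At $\xi=x_\vartheta$ we have $W=\Delta(\vartheta)$ and $p=0$. Extend $W$ as a constant to the right and linearly to the left. The result is a concave test function with $p\ge0$. For large $n$, its bounds do not depend on $\rho$ or $C_3$.

Multiplying (\ref{eq:strict}) by $qX/s$ gives
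\[
-\partial_tW+H(z,p,u)+(\eps/\delta)(1-e^{-p})\Psi(z)\le-cC_3\eta pz\qquad(z\ge0).
\]
Apply Lemma \ref{lem:slot}, and stop at the first time $\tau_\eta\le\tau$ at which $x\le\eta$. Before that time, $z\ge x/2\ge\eta/2$. There are two cases.
\begin{itemize}
\item If $p\ge\eta$, then $pz\ge c\eta$, because $\max\{p,z\}\ge c$. Since $1/n\le\eta^2$, the drift of $N$ is nonpositive when $C_3$ is large.
\item If $p<\eta$, then $W\ge\Delta(\vartheta)-C\eta$ by concavity. The drift is at most $Cne^{-n(\Delta(\vartheta)-C\eta)}$.
\end{itemize}
By ({\bf A2}), $N(0)=e^{-n\Delta(\vartheta)}$, while $N(\tau_\eta)\ge e^{-Cn\eta}$. Optional stopping gives
\[
\PP(\tau\le T)\le\PP(\tau_\eta\le T)\le(1+CnT)e^{-n(\Delta(\vartheta)-C\eta)}.
\]
Since $\log n\le n\eta$ and $\rho$ is arbitrary, this proves the proposition.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:open} and \ref{thm:second}}\label{sec:open-proofs}

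Divide $[0,T]$ into blocks of equal length $T_0+2$. By (\ref{eq:budget}), for any $\theta'>\theta$, the mean of $u$ is at most $\theta'$ on at least a fraction $1-\theta/\theta'$ of the blocks. Suppose that (\ref{eq:hyp}) fails on each of these blocks, from every initial state. The Markov property then gives
\begin{equation}\label{eq:blocks}
\PP(\tau>T)\le\exp\Big(-\frac{1-\theta/\theta'}{T_0+2}\,Te^{-n(\Delta(\vartheta)+L\eps)}\Big).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:open}]
Fix $\vartheta>\max\{\theta,\theta_c\}$ and $\theta'\in(\theta,\vartheta)$. Take $T_0$ large but bounded. By Proposition \ref{prop:first}, (\ref{eq:hyp}) fails on the blocks in question, so (\ref{eq:blocks}) holds. Letting $\vartheta$ decrease to $\max\{\theta,\theta_c\}$ proves the first assertion.

The assertion on square waves now follows from Proposition \ref{prop:square} when $\theta>\theta_c$. When $\theta\le\theta_c$, it follows because every control has exponent at least $0$.

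The control $u\equiv\theta$ is the control $u\equiv1$ in the model with parameters $\theta\gamma_0$ and $\theta\nu_k$. In that model, $\beta$ becomes $\theta(m_0-x)(\gamma_0x+R(\theta x))$. This is at most $\theta\beta(x)$, so ({\bf A2}) holds there with duty cycle $1$. The square wave with duty cycle $1$ is $u\equiv1$, and the last assertion follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:second}]
Take $T_0+2\in[1/\eps,2/\eps]$ and $\theta'=\theta+\eps$. Fix $\kappa\in(0,\kappa_*)$, and choose $\vartheta$ as in Proposition \ref{prop:second}. For every $\omega>0$ we have $A\eps\omega+B/\omega^2\ge\kappa_*\eps^{2/3}$. Hence no sequence of the blocks in question and of initial states can satisfy (\ref{eq:hyp}), and (\ref{eq:blocks}) holds for large $n$. Its prefactor is at least $c\eps^2$, and $\log(1/\eps)=o(n\eps^{2/3})$. Letting $\kappa\uparrow\kappa_*$ proves (\ref{eq:second}).

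For the square wave with $\delta=d\eps^{1/3}$, every block has $\omega=(1+o(1))/\delta$. The same argument then applies to every $\kappa<A/d+Bd^2$. Proposition \ref{prop:square} gives the matching bound, since $\eta\le2\eps$.
\end{IEEEproof}

\section{Optimal Feedback Control}\label{sec:feedback}

We now prove Theorem \ref{thm:feedback}. Test functions in this section are time-independent and have $W(0)=0$. We specify $p=W'$ on an interval and extend it by constants. Fix a small $\rho>0$, and let $\tau_\rho$ be the first time at which $x\le\rho$.

We use the following observation twice. Suppose that the drift of $N$ is at most $nN[H+o(1)]$, where $H=H(x,p(x),u)$ and the error is deterministic. Then $N(t)\exp(-n\int_0^t(H+o(1)))$ is a supermartingale. Since $W$ is bounded on the range of $z$ and $T\to\infty$, Markov's inequality gives, for each fixed $c>0$,
\begin{equation}\label{eq:chernoff}
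\PP\Big(\int_0^TH\,dt\le-cT\Big)\le e^{-cnT/2}.
\end{equation}

\subsection{A Bound for Every Admissible Control}

Let $a=x_\theta+\rho$.

(a) \emph{The budget forces $x$ to spend time below $a$.} Take $p(z)=\log(1-b/\max\{z,a\})<0$, with $b>0$ small. On $[a,m_0]$ we have $\beta(x)/x\le\beta(a)/a<\mu/\theta$. So for $x\ge a$,
\[
H=b\Big(\frac{u\beta(x)}{x-b}-\mu\Big)\le b\mu\Big(\frac{(1-c)u}\theta-1\Big).
\]
For $x<a$ we have $H\le C$. Let $T_a$ be the time in $[0,T]$ spent below $a$. By (\ref{eq:budget}), $\int_0^TH\,dt\le-cT+CT_a$. Now (\ref{eq:upper}) and (\ref{eq:chernoff}) give, for some $c_1>0$,
\begin{equation}\label{eq:occupation}
\PP(T_a\le c_1T)\le e^{-cnT}.
\end{equation}

(b) \emph{No control can prevent extinction from below $a$.} Take $p=(\ell_1)_++\rho$ on $[0,m_0]$. For $x\ge\rho$,
\[
H(x,p,u)\ge(1-e^{-p})(\mu xe^p-\beta(x))\ge(1-e^{-\rho})(e^\rho-1)\mu\rho=:2c_2.
\]
By (\ref{eq:lower}), $N(t)e^{-nc_2t}$ is a submartingale up to $\tau_\rho$. Also $N\le1$. From any state with $x\le a$, it follows that
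\[
e^{-n(W(a)+C\eps)}\le\PP(\tau_\rho\le T_0)+e^{-nc_2T_0}.
\]
Choose $T_0=(W(a)+1)/c_2$, and apply Lemma \ref{lem:finish} at time $\tau_\rho$. Whatever the past and the control, extinction then occurs within time $T_0+2$ with conditional probability at least
\[
\pi_n=e^{-n(W(a)+L\rho+o(1))}.
\]

(c) \emph{Repeated trials.} Start a trial of length $T_0+2$ whenever $x<a$ and no trial is running. If $T_a>c_1T$, at least $cT$ trials are completed by time $T$. With (\ref{eq:occupation}), this gives
\[
\PP(\tau>T)\le e^{-cT\pi_n}+e^{-cnT}\le e^{-cT\pi_n/2}.
\]
The last step holds because $e^{-cnT/2}=o(\pi_n)$. As $\rho\to0$, we have $W(a)+L\rho\to\Delta_{\rm fb}(\theta)$. This proves the first assertion of Theorem \ref{thm:feedback}.

\subsection{The Threshold Policy}

Let $\theta>\theta_c$ and $a=x_\theta-2\rho$. Consider the threshold policy without the budget cutoff. Lemma \ref{lem:slot} bounds the drift of $N$ by $nN[H+o(1)]$ for any fixed $p\ge0$. The extinction probability with the cutoff is at most
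\begin{equation}\label{eq:two-events}
\PP(\tau_\rho\le T)+\PP\Big(\tau_\rho>T,\ \int_0^Tu\,dt>\theta T\Big).
\end{equation}

For the first term, take $p=(1-\rho)\ell_1$ on $[0,a]$. When $\rho\le x\le a$, the control is on. The function $H(x,\cdot,1)$ is strictly convex and vanishes at $0$ and at $\ell_1(x)>0$. So $H\le-c$ there, and the drift of $N$ is negative. When $x>a$, the drift is at most $Cne^{-n(W(a)-C\eps)}$. By ({\bf A2}) and optional stopping,
\[
\PP(\tau_\rho\le T)\le(1+CnT)e^{-n(W(a)-W(\rho)-C\eps)}.
\]
As $\rho\to0$, we have $W(a)-W(\rho)\to\Delta_{\rm fb}(\theta)$.

For the second term, note that the number of mobile infections in a slot is dominated by a Poisson variable of mean $Cn\delta$. The probability that some slot contains $\rho n$ or more of them is therefore at most $(T/\delta+1)(eC\delta/\rho)^{\rho n}$. Outside this event, $x\le x_\theta-\rho$ whenever $u=1$.

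Now take $p(z)=\log(1+b/\max\{z,\rho\})$, with $b>0$ small. Outside the same event, and before $\tau_\rho$,
\[
H=b\Big(\mu-\frac{u\beta(x)}{x+b}\Big)\le b\mu\Big(1-\frac{(1+c)u}\theta\Big).
\]
If $\tau_\rho>T$ and the budget is exceeded, then $\int_0^TH\,dt\le-cT$, and (\ref{eq:chernoff}) applies. Since $\delta\to0$ and $T\to\infty$, the second term in (\ref{eq:two-events}) is eventually below $Te^{-nM}$ for every fixed $M$. This completes the proof of Theorem \ref{thm:feedback}.\hfill\IEEEQEDclosed

\section{Conclusion}\label{sec:conclusion}

We studied the survival problem raised in \cite{aas}, for large populations, separated timescales and long horizons. Under ({\bf A1}) and ({\bf A2}), and for $\theta_c<\theta<1$, we found the following.
\begin{itemize}
\item The rapid switching suggested in \cite{aas} is optimal to leading order among open-loop controls, provided that it is slow compared with the isolated communities. The constant control with the same duty cycle has a strictly smaller exponent.
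\item When $\eps\ge n^{-1/2}$ and $T\ge1/\eps$, the square wave of period $(A\eps/2B)^{1/3}$ is optimal to second order among all measurable schedules.
\item Feedback improves the leading-order exponent by $x_\theta\log(1/\theta)$. It sustains the same infection level as the square wave, but it meets each rare downward excursion with the full contact rate.
\end{itemize}

Our theorems do not cover a horizon that stays fixed as $n$ grows. In that case the boundary term in (\ref{eq:master}) is not negligible, and the best schedule should depend on the initial state. We have also not determined the second-order term for feedback controls.

\appendices

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

We apply Dynkin's formula on the finite state space and collect three contributions to the drift, each divided by $nN$. Write $p=p(t,z)$. Since $|z-x|\le C\eps$,
\begin{equation}\label{eq:phi}
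p\,\phi(p(t,x))=1-e^{-p}+O(\eps|p|).
\end{equation}

A jump of $x$ by $\pm1/n$ changes $z$ by $\pm(1+O(\eps))/n$. It therefore changes $nW$ by $\pm p+O(\eps|p|+1/n)$. These jumps have rates $nuF$ and $n\mu x$, both $O(n(x+|y|))$. They contribute
\[
-uF(1-e^{-p})+\mu x(e^p-1)+O\big(\eps|p|(x+|y|)+1/n\big).
\]

A jump of $y_k$ by $\pm1/n$ changes $z$ by $\pm\eps\phi(p(t,x))\partial_{y_k}\Gamma/n+O(\eps/n^2)$. By (\ref{eq:phi}), it multiplies $N$ by
\[
1\mp\eps(1-e^{-p})\partial_{y_k}\Gamma+O(\eps\eta|p|+\eps^2/n).
\]
The two rates are $O(n(x+|y|)/\eps)$, and their difference is $ng_k/\eps$. These jumps contribute
\[
-(1-e^{-p})\nabla_y\Gamma\cdot g+O\big(\eta|p|(x+|y|)+1/n\big).
\]

Between jumps, $\dot z=\eps\phi(p(t,x))\partial_t\Gamma+O(\eps(x+|y|))$. By (\ref{eq:phi}), the time derivative contributes
\[
-\partial_tW-(1-e^{-p})\eps\partial_t\Gamma+O\big(\eps|p|(x+|y|)\big).
\]

Adding the three contributions gives the formula. The errors without a factor $|p|$ come only from the variation of $p$ across a jump, so they vanish when $p$ is constant.\hfill\IEEEQEDclosed

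\section{Proof of Lemma \ref{lem:finish}}\label{app:finish}

Set the control to $1$ and ignore the depletion of susceptible nodes. By thinning, the epidemic under any control is dominated by the following branching process.
\begin{itemize}
\item A mobile individual dies at rate $\mu$. It has mobile children at rate $\gamma_0m_0$ and children of type $k$ at rate $\nu_km_k/\eps$.
\item An individual of type $k$ dies at rate $\mu_k/\eps$. It has children of type $k$ at rate $\gamma_km_k/\eps$ and mobile children at rate $\nu_km_0$.
\end{itemize}
The \emph{clan} of an individual of type $k$ consists of that individual and its descendants through individuals of type $k$ only. By ({\bf A1}), the expected sum of the lifetimes in a clan is $\eps/b_k$. Call a clan \emph{bad} if it has a mobile child or lasts longer than one time unit. By Markov's inequality, a clan is bad with probability at most $(\nu_km_0+1)\eps/b_k\le C\eps$.

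A mobile individual therefore founds bad clans at a bounded rate. With probability at least $c>0$, it dies before time $1$ without having a mobile child or founding a bad clan. Suppose that this happens to every initial mobile individual, and that no initial individual of another type has a bad clan. Then the process is extinct by time $2$. By independence, this event has probability at least $c^{nx}(1-C\eps)^n\ge e^{-nL(x+\eps)}$ for a suitable $L$.\hfill\IEEEQEDclosed

\end{document}
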